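\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Sparse Mean Estimation with an Untrusted Server:\\
A Short Proof, a Correction, and a Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity does not remove the cost of dimension when private estimation is coordinated by an untrusted server. Zhang, Nakada and Zhang express this by a lower bound of order $\min\{s/n,\,sd/(mn\epsilon^2)\}$ for an $s$-sparse Gaussian mean in $\R^d$, with $m$ machines holding $n$ records each. We give a short proof of this bound for $\epsilon\le1$ when the whole sample of each machine is protected. It allows arbitrary interaction and every sparsity level, and it uses only the inequalities of Jensen, Bessel and Pinsker. When only single records are protected, as in the original formulation, the stated bound is false. The same proof then gives the corrected bound $\min\{s/n,\,sd/(mn^2\epsilon^2)\}$ for $n\epsilon^2\le1$, whose second term we attain by an algorithm. Both bounds extend to all $\epsilon$ with at most a logarithmic loss in the first term, and some loss is unavoidable.
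\end{abstract}

\section{Introduction}

\subsection{Overview}
In federated learning, several machines solve a statistical problem by exchanging messages with a central server. If the server is untrusted, the messages themselves have to be differentially private \cite{dmns}. A basic question is whether sparsity still makes high-dimensional estimation possible under this constraint.

Zhang, Nakada and Zhang \cite{znz} address this question for $m$ machines, each with $n$ independent records from $N(\mu,I_d)$, where $\mu$ is $s$-sparse and $\|\mu\|_\infty\le1$. Their main impossibility result \cite[Theorem~1]{znz} states that every multi-round $\epsilon$-private protocol has worst-case squared error at least
\begin{equation}\label{eq:claim}
c\cdot\min\Big(\frac sn,\ \frac{sd}{mn\epsilon^2}\Big)
\end{equation}
for a universal constant $c>0$. The purpose of this paper is to give a simple proof of this result in its correct form.

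A correction is needed because \emph{the theorem is false as printed}. It protects one record at a time and places no restriction on $\epsilon$, and each of these two features admits a counterexample. We prove \eqref{eq:claim} itself when the whole sample of a machine is protected and $\epsilon$ is bounded, and we prove replacements in the other cases. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:claim} with $c=1/64$ under machine-level privacy, for $\epsilon\le1$, all $m,n,d,s$, and arbitrary interaction. Under record-level privacy with $n\epsilon^2\le1$, the same argument gives \eqref{eq:claim} with $n^2$ in place of $n$ in the second term (Theorem~\ref{thm:main}). The entire proof is in Appendix~\ref{app:main}, and it uses none of the results below.
\item We extend both bounds to every $\epsilon$, losing at most a factor $\log(ed)$ in the first term (Theorem~\ref{thm:all}). Counterexamples show that the printed statement cannot be restored (Proposition~\ref{prop:counter}).
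\item We give an algorithm showing that the record-level minimax rate is $sd/(mn^2\epsilon^2)$ whenever $2d/m\le n\epsilon^2\le1$ (Theorem~\ref{thm:upper}).
\end{itemize}

\subsection{Related Work}
The closest work, and the simplest earlier route we know, is the framework of Acharya, Canonne, Sun and Tyagi \cite{acst}. It gives the rate $sd/(m\epsilon^2)$ with one record per machine, and sufficiency of the local sample mean transfers this to machine-level privacy. So in that case our contribution is the proof rather than the rate. Their argument passes to Hellinger distances and invokes the cut-and-paste inequality of Jayram \cite{jayram} to reduce to hybrid experiments in which one machine changes its distribution. It bounds the hybrids by orthogonality and concludes with an Assouad lemma for a biased product prior. That prior is sparse only with high probability, which leads to a condition $s\gtrsim\log d$, and repeated messages from one machine are treated separately.

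Duchi and Rogers \cite{dr} take another route, through the distributed strong data processing inequality of Braverman, Garg, Ma, Nguyen and Woodruff \cite{bgmnw}. This also rests on the cut-and-paste inequality, which remains in use in recent private lower bounds \cite{asi}. Fisher information methods are developed in \cite{bco}, and sparse means under machine-level privacy are studied in \cite{kby}.

Our proof needs no cut-and-paste inequality, strong data processing inequality, round-by-round analysis or tail bound for the prior. The likelihood ratio of the transcript is a product of one factor per machine, so the Kullback--Leibler divergence is exactly a sum. This decomposition was used by Gronemeier \cite[Lemma~3.8]{gron} in communication complexity, where factors close to zero force a separate treatment of exceptional transcripts. The observation here is that privacy keeps every factor above $1/2$, so that Bessel's inequality can be applied directly to each transcript.

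The proof in \cite{znz} adapts \cite{acst}. Its Corollary~3 asserts that an average of total variation distances is at least $n/4$, which is impossible for $n\ge5$. Its last step also replaces $e^{n\epsilon^2}-1$ by a multiple of $n\epsilon^2$, which requires $n\epsilon^2=O(1)$. Our corrected dependence on $n$ agrees with the low-dimensional rates of Li, Tian, Feng and Yu \cite{ltfy}.

Several other ideas are borrowed. Orthogonality of the coordinate likelihood ratios is taken from \cite{acst}. A second-moment bound like \eqref{eq:second} is obtained in \cite{znz} from McDiarmid's inequality. Lemma~\ref{lem:risk} is a form of the random-coordinate embedding in \cite{bgmnw}. Theorem~\ref{thm:all} combines truncation, as in \cite{bgmnw}, with a sub-Gaussian change of measure, as in \cite{acst}. Our algorithm combines the sign estimator in \cite{dr} with median elimination \cite{emm}; interactive protocols for sparse means already appear in \cite{acst}. The counterexample for large $\epsilon$ uses voting for the largest coordinate, as in \cite{akn}.

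\medskip
\noindent\textbf{Notation.} We write $[d]=\{1,\dots,d\}$, $\bm e_j$ for the $j$th basis vector, and $\bm1_S=\sum_{j\in S}\bm e_j$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. For probability measures $P$ and $Q$, let $\KL(P\|Q)=\int\log(dP/dQ)\,dP$ and $\TV(P,Q)=1-\int\min(dP,dQ)$. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$.

\section{Preliminaries}

\subsection{Differential Privacy}
A data set is $x=(x_1,\dots,x_m)$, where $x_i\in(\R^d)^n$ belongs to machine $i$. To treat both notions of privacy together, we partition the $n$ records of each machine into $k$ fixed blocks. Two data sets are \emph{adjacent} if they differ only within one block of one machine. Thus $k=1$ gives \emph{machine-level} privacy, and $k=n$ gives the \emph{record-level} privacy of \cite{znz}.

\begin{definition}[Differential privacy \cite{dmns}]
An output $Z$ with conditional density $q(z\mid x)$ is $\epsilon$-private if $q(z\mid x)\le e^\epsilon q(z\mid x')$ for all $z$ and all adjacent $x,x'$.
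\end{definition}

For upper bounds we use the Laplace mechanism \cite{dmns}. If a vector statistic changes by at most $\Delta$ in $\ell_1$ norm between adjacent data sets, adding independent $\mathrm{Laplace}(\Delta/\epsilon)$ noise to its coordinates makes it $\epsilon$-private. Each noise coordinate has variance $2\Delta^2/\epsilon^2$.

\subsection{Federated Learning}
In a protocol, the earlier messages determine who speaks next and when to stop. A machine draws its message from a density that depends on the earlier messages, its own data and its own random seed. It may speak any number of times and reuse its records. The transcript $Z$ consists of all messages and the randomness of the server. The protocol is $\epsilon$-private if $Z$ is.

Multiply the densities of the messages, group them by speaker, and integrate out the seeds of the machines. With respect to a measure that does not depend on the data, the transcript then has density
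\begin{equation}\label{eq:factor}
q(z\mid x)=\prod_{i=1}^m f_i(z,x_i).
\end{equation}
Any two data sets are joined by a chain of adjacent ones, so privacy makes $q(z\mid\cdot)$ either identically zero or everywhere positive. We discard transcripts of the first kind. For the others, cancelling the common factors gives
\begin{equation}\label{eq:ratio}
0<f_i(z,x_i)\le e^\epsilon f_i(z,x_i')\qquad\text{whenever $x_i$ and $x_i'$ differ in one block.}
\end{equation}
The lower bounds use only \eqref{eq:factor} and \eqref{eq:ratio}.

\subsection{Problem Formulation}
Machine $i$ holds $X_i=(X_{i1},\dots,X_{in})$, and all $mn$ records are independent with law $N(\mu,I_d)$. Let $P_\mu$ be the resulting law of $Z$. For integers $1\le s\le d$ and $\epsilon>0$, the minimax risk is
\[
\cR_k=\inf\ \sup_{\|\mu\|_0\le s,\ \|\mu\|_\infty\le1}\E_\mu\|\hat\mu(Z)-\mu\|_2^2 ,
\]
where the infimum is over all $\epsilon$-private protocols and all estimators $\hat\mu$. The printed form of \cite[Theorem~1]{znz}, with its loss read in expectation, says that $\cR_n$ is at least \eqref{eq:claim}.

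\section{An Impossibility Result for an Untrusted Central Server}
We begin with the main result, which covers both notions of privacy.

\begin{theorem}\label{thm:main}
If $k\epsilon^2\le1$, then for all $m,n\ge1$ and $1\le s\le d$,
\[
\cR_k\ \ge\ \frac1{64}\min\Big(\frac sn,\ \frac{sd}{mnk\epsilon^2}\Big).
\]
\end{theorem}

For $k=1$ this is exactly \eqref{eq:claim}. For $k=n$ the second term becomes $sd/(mn^2\epsilon^2)$. In either case the second term is linear in $d$ even when $s=1$, which is the phenomenon emphasized in \cite{znz}.

The reason is geometric. Given the transcript, the density of a machine's data relative to its original law is within $\sqrt k\,\epsilon$ of the constant $1$ in $L^2$. The $d$ coordinates of the mean correspond to orthogonal directions in this space, so they have to share this one budget.

A truncation argument handles the remaining values of $\epsilon$.

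\begin{theorem}\label{thm:all}
If $k\epsilon^2\ge1$ and $\Lambda=\min\{k\epsilon^2,\log(ed)\}$, then
\[
\cR_k\ \ge\ \frac1{1600}\min\Big(\frac s{n\Lambda},\ \frac{sd}{mnk\epsilon^2}\Big).
\]
\end{theorem}

Up to the constant, Theorem~\ref{thm:main} therefore holds whenever $k\epsilon^2$ is bounded. It also holds for every $\epsilon$ if $m\ge d$, since the second term above is then the smaller one. The next result shows that \eqref{eq:claim} does not hold in the generality in which it was stated.

\begin{proposition}\label{prop:counter}
The ratio of $\cR_k$ to $\min\{s/n,\,sd/(mn\epsilon^2)\}$ tends to zero in each of the following cases:
\begin{itemize}
\item[(a)] $k=n$, $d=s=1$, $m=n$, $\epsilon=n^{-1/2}$, and $n\to\infty$;
\item[(b)] $k=n$, $s=m=d$, $n=d^2$, $\epsilon=1$, and $d\to\infty$;
\item[(c)] $k=n=s=1$, $\epsilon=2\log d$, $m=2\lfloor d/(2\epsilon^2)\rfloor$, and $d\to\infty$.
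\end{itemize}
\end{proposition}

Cases (a) and (b) refute the record-level statement, with $n\epsilon^2=1$ and with fixed $\epsilon$ respectively. In case (c) the two notions of privacy coincide, and we see that $\Lambda$ cannot be replaced by a constant. The same example shows that the sparse bound in \cite[Corollary~6]{dr} needs a restriction when $\epsilon$ grows with $d$.

\section{Record-Level Federated Learning Setting}

\subsection{Methods and Algorithms}
We now take $k=n$ and construct an estimator that attains the corrected rate. Let $F(u)=2\Phi(u)-1$ and $\theta_j=F(\mu_j)$. To \emph{query} coordinate $j$, the server asks a machine $i$ that has not yet spoken for
\[
\frac1n\sum_{l=1}^n\sign(X_{ilj})+\mathrm{Laplace}\Big(\frac2{n\epsilon}\Big).
\]
The answer is $\epsilon$-private. It has mean $\theta_j$ and variance at most $\sigma^2:=1/n+8/(n\epsilon)^2$.

To return from $\theta_j$ to $\mu_j$, let $\Gamma(y)$ be the point $u\in[-1,1]$ minimizing $|F(u)-y|$. Since $(F')^2\ge2/(\pi e)>1/5$ on $[-1,1]$,
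\begin{equation}\label{eq:invert}
(\Gamma(y)-\mu_j)^2\le5\,(y-\theta_j)^2\qquad\text{for all }y\in\R.
\end{equation}

\begin{algo}[Private sparse mean estimation by elimination]\label{alg}
Set $b=\lfloor m/(2d)\rfloor$ and $A_0=[d]$. For $t=0,1,\dots$, perform the following steps.

\smallskip\noindent
\textbf{Step 1:} Query each $j\in A_t$ on $2^tb$ new machines, and let $Y_j$ be the average answer.

\noindent
\textbf{Step 2:} If $|A_t|<8s$, stop. Output $\hat\mu_j=\Gamma(Y_j)$ for $j\in A_t$ and $\hat\mu_j=0$ otherwise.

\noindent
\textbf{Step 3:} Let $A_{t+1}$ consist of the $\lfloor|A_t|/4\rfloor$ indices in $A_t$ with the largest $|Y_j|$.
\end{algo}

\subsection{Theoretical Results}
\begin{theorem}\label{thm:upper}
If $m\ge2d$, then Algorithm~\ref{alg} uses at most $m$ machines and is $\epsilon$-private at the record level. There is a universal constant $C$ such that, whenever $\|\mu\|_0\le s$ and $\|\mu\|_\infty\le1$,
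\[
\E_\mu\|\hat\mu-\mu\|_2^2\le C\,\frac{sd}m\Big(\frac1n+\frac1{n^2\epsilon^2}\Big).
\]
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:upper} give
\[
\cR_n\asymp\frac{sd}{mn^2\epsilon^2}\qquad\text{when}\qquad\frac{2d}m\le n\epsilon^2\le1 .
\]
We also recover the upper bound $\cR_n=O(sd/(mn\epsilon^2))$ of \cite[Theorem~2]{znz} for all $\epsilon\le1$. If $mn\ge2d$, run the algorithm with each record acting as a separate machine. Otherwise the zero estimator has risk at most $s\le2sd/(mn\epsilon^2)$. Thus the upper bound in \cite{znz} holds at the record level, while the lower bound holds at the machine level.

\section{Discussions and Future Work}
The dependence on dimension under an untrusted server follows from the product form of the transcript density and one application of Bessel's inequality. Interaction costs nothing in the proof, because the transcript is treated as a whole.

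Two questions are not settled here. For record-level privacy with $n\epsilon^2\gg1$, our upper and lower bounds do not match. In addition, our argument uses pure privacy to bound the second moment of a conditional density, so an extension to $(\epsilon,\delta)$-privacy would need a substitute for that step.

\appendix
\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix an $\epsilon$-private protocol and an estimator $\hat\mu$ with worst-case risk $R$. We first reduce the theorem to a bound on divergences, and then prove that bound in three steps.

\begin{lemma}\label{lem:risk}
Let $0<\gamma\le1$. If $\sum_{j=1}^d\KL(P_\mu\|P_{\mu+\gamma\bm e_j})\le d/4$ for every $\mu$, then $R\ge s\gamma^2/16$.
\end{lemma}

\begin{proof}
Let $t=\lceil s/2\rceil$, so that $d-t+1\ge(d+1)/2\ge t$. Choose a uniform $t$-subset $T$ of $[d]$ and a uniform $J\in T$, and put $S=T\setminus\{J\}$. Given $S$, the index $J$ is uniform on the $d-t+1$ indices outside $S$. Write $P_S$ for $P_{\gamma\bm1_S}$. The hypothesis gives $\E\,\KL(P_S\|P_T)\le1/2$, so $\E\,\TV(P_S,P_T)\le1/2$ by Pinsker's and Jensen's inequalities. Since $u^2+(u-\gamma)^2\ge\gamma^2/2$ for all $u$,
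\[
\frac{4R}s\ge\frac R{d-t+1}+\frac Rt
\ge\E\Big[\int\hat\mu_J^2\,dP_S+\int(\hat\mu_J-\gamma)^2\,dP_T\Big]
\ge\frac{\gamma^2}2\,\E\big[1-\TV(P_S,P_T)\big]\ge\frac{\gamma^2}4 .\qedhere
\]
\end{proof}

Fix $\mu$ and $0<a\le1/2$, and set $\gamma=a/\sqrt n$. Let $\nu=N(\mu,I_d)^{\otimes n}$ be the law of one machine's sample $y=(y_1,\dots,y_n)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Define
\[
G_j(y)=\frac1{\sqrt n}\sum_{l=1}^n(y_{lj}-\mu_j),\qquad L_j=e^{aG_j-a^2/2}.
\]
Under $\nu$ the $G_j$ are independent standard normal variables, and $L_j\,d\nu$ is the law of the sample when the mean is $\mu+\gamma\bm e_j$.

\medskip\noindent
\textbf{Step 1: The divergence is a sum over machines.} Put
\[
w_i=\frac{f_i(Z,\cdot)}{\ip{f_i(Z,\cdot)}1},\qquad r_{ij}=\ip{w_i}{L_j}.
\]
Integrating \eqref{eq:factor} over the data shows that $dP_{\mu+\gamma\bm e_j}/dP_\mu=\prod_i r_{ij}$. By Bayes' rule, $w_i\,d\nu$ is the conditional law of $X_i$ given $Z$, so $\E_\mu r_{ij}=\E_\mu L_j(X_i)=1$. With $\psi(r)=r-1-\log r\ge0$, we obtain
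\begin{equation}\label{eq:sum}
\KL(P_\mu\|P_{\mu+\gamma\bm e_j})=\sum_{i=1}^m\E_\mu[-\log r_{ij}]=\sum_{i=1}^m\E_\mu\,\psi(r_{ij}).
\end{equation}

\medskip\noindent
\textbf{Step 2: Privacy bounds the norm of $w_i$.} If a random variable $V$ takes values in $[b,be^\epsilon]$ with $b>0$, then
\[
\E V^2\le b(1+e^\epsilon)\,\E V-b^2e^\epsilon\le\cosh^2(\epsilon/2)\,(\E V)^2\le e^{\epsilon^2/4}(\E V)^2 .
\]
The first inequality is $\E(V-b)(be^\epsilon-V)\ge0$, and the second follows by maximizing over $b$; together they are Kantorovich's inequality. Apply this to $w_i$, integrating out its $k$ independent blocks one at a time. Each partial integral still satisfies \eqref{eq:ratio} in the remaining blocks, and the full integral is $1$. Hence
\begin{equation}\label{eq:second}
1+\|w_i-1\|^2=\|w_i\|^2\le e^{k\epsilon^2/4}.
\end{equation}

\medskip\noindent
\textbf{Step 3: The coordinates share this norm.} Since $k\epsilon^2\le1$, \eqref{eq:second} gives $\|w_i-1\|^2\le k\epsilon^2/2\le1$. By Jensen's inequality,
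\begin{equation}\label{eq:jensen}
\log r_{ij}\ge\ip{w_i}{\log L_j}=a\ip{w_i-1}{G_j}-a^2/2 .
\end{equation}
By Cauchy--Schwarz the right side is at least $-5/8$, so $r_{ij}\ge1/2$. On $[1/2,\infty)$ we have $\psi(r)\le(r-1)^2$, because $(r-1)^2-\psi(r)$ vanishes at $1$ and has derivative $(r-1)(2-1/r)$.

The functions $L_j-1$ are independent and centered, hence orthogonal. Their squared norm is $e^{a^2}-1\le2a^2$. Bessel's inequality therefore gives, for every transcript,
\[
\sum_{j=1}^d\psi(r_{ij})\le\sum_{j=1}^d(r_{ij}-1)^2=\sum_{j=1}^d\ip{w_i-1}{L_j-1}^2\le2a^2\|w_i-1\|^2\le a^2k\epsilon^2 .
\]
By \eqref{eq:sum}, $\sum_j\KL(P_\mu\|P_{\mu+\gamma\bm e_j})\le ma^2k\epsilon^2$. Take $a^2=\frac14\min\{1,\,d/(mk\epsilon^2)\}$. Lemma~\ref{lem:risk} then gives $R\ge sa^2/(16n)$, which is the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:all}}
Lemma~\ref{lem:risk} and \eqref{eq:sum}--\eqref{eq:jensen} hold for every $\epsilon$, so only the final estimate changes. Put $\kappa=k\epsilon^2\ge1$ and
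\[
a^2=\frac1{100}\min\Big(\frac1\Lambda,\ \frac d{m\kappa}\Big).
\]
Fix a machine and drop its index from $w_i$ and $r_{ij}$. It suffices to prove that
\begin{equation}\label{eq:goal}
\E_\mu\sum_j\psi(r_j)\le25a^2\kappa .
\end{equation}
Indeed, the divergences in \eqref{eq:sum} then sum to at most $d/4$, and Lemma~\ref{lem:risk} gives $R\ge sa^2/(16n)$.

Let $g_j=\ip{w-1}{G_j}$. If $r_j<1/2$, then \eqref{eq:jensen} gives $\log2<-\log r_j\le a|g_j|+1/8$. In that case $a|g_j|\ge1/2$ and $\psi(r_j)\le-\log r_j\le3a^2g_j^2$. So in all cases $\psi(r_j)\le(r_j-1)^2+3a^2g_j^2$. Split $L_j=\min(L_j,e)+U_j$, where $U_j=(L_j-e)_+$. Then
\begin{equation}\label{eq:split}
\psi(r_j)\le3a^2g_j^2+2\ip{w-1}{\min(L_j,e)}^2+2\ip{w-1}{U_j}^2 .
\end{equation}

For the first two terms we use Gaussian concentration \cite[Theorem~5.5]{blm}: if $h$ is $B$-Lipschitz and $G\sim N(0,1)$, then $\log\E e^{\lambda(h(G)-\E h(G))}\le\lambda^2B^2/2$ for all real $\lambda$. For such an $h$, put
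\[
v_j=\ip{w-1}{h(G_j)},\qquad H=B^{-2}\sum_jv_j\big(h(G_j)-\E h(G)\big).
\]
With the transcript fixed, two applications of Jensen's inequality and \eqref{eq:second} yield
\[
\frac{\sum_jv_j^2}{B^2}=\ip w{\log w}+\ip w{\log(e^H/w)}
\le\log\|w\|^2+\log\ip1{e^H}\le\frac\kappa4+\frac{\sum_jv_j^2}{2B^2}.
\]
Thus $\sum_jv_j^2\le B^2\kappa/2$. As functions of $G_j$, the variables $G_j$ and $\min(L_j,e)$ have Lipschitz constants $1$ and $ea$. The first two terms of \eqref{eq:split} therefore sum over $j$ to at most $(3/2+e^2)a^2\kappa\le9a^2\kappa$.

For the last term, let $u_j=\ip{w-1}{U_j}$. Bessel's inequality for the centered $U_j$ and \eqref{eq:second} give $\sum_ju_j^2\le e^{\kappa/4}\|U_1\|^2$. Also $u_j$ is the conditional expectation of the centered $U_j$ given $Z$, so $\E_\mu\sum_ju_j^2\le d\,\|U_1\|^2$. The smaller of these bounds is at most $e^\Lambda\|U_1\|^2$.

Let $p=a^{-2}\ge100\Lambda\ge100$. We have $U_1^2\le e^{2-p}L_1^p$ and $\ip1{L_1^p}=e^{(p-1)/2}$. Hence
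\[
\E_\mu\sum_ju_j^2\le e^{\Lambda+3/2-p/2}\le e^{-p/4}\le4a^2 .
\]
The left side of \eqref{eq:goal} is thus at most $9a^2\kappa+8a^2\le25a^2\kappa$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $|A_t|\le d/4^t$, the algorithm uses at most $\sum_t2^tbd/4^t\le2bd\le m$ machines. Each answers one private query, so the transcript is $\epsilon$-private. Given the earlier rounds, each average $Y_j$ in round $t$ has mean $\theta_j$ and variance at most $\sigma_t^2=\sigma^2/(2^tb)$.

Suppose that the algorithm does not stop in round $t$. Then $|A_{t+1}|\ge\max(2s,|A_t|/8)$, so at least $|A_t|/16$ retained indices $l$ have $\theta_l=0$. If $j$ is discarded in this round, each of these indices satisfies $|Y_l|\ge|Y_j|$. Therefore
\[
\theta_j^2\le2(Y_j-\theta_j)^2+2Y_j^2\le2(Y_j-\theta_j)^2+\frac{32}{|A_t|}\sum_{l\in A_t:\ \theta_l=0}Y_l^2 .
\]
Taking expectations gives $\theta_j^2\,\mathbb P(j\text{ is discarded in round }t)\le34\sigma_t^2$.

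At most $s$ of the $\theta_j$ are nonzero, and fewer than $8s$ indices reach the last round. By \eqref{eq:invert} and $\Gamma(0)=0$,
\[
\E_\mu\|\hat\mu-\mu\|_2^2\le5\Big(34s\sum_{t\ge0}\sigma_t^2+8s\sigma_0^2\Big)=\frac{380\,s\sigma^2}b .
\]
The theorem follows from $b\ge m/(4d)$. \hfill$\square$

\section{Proof of the counterexamples}

\subsection{Proof of Proposition~\ref{prop:counter}(a) and (b)}
Each machine releases the vector $n^{-1}\sum_l\sign(X_{il})$ with independent $\mathrm{Laplace}(2d/(n\epsilon))$ noise in each coordinate. This is $\epsilon$-private at the record level. The server averages the vectors and applies $\Gamma$ to each coordinate. By \eqref{eq:invert},
\[
\cR_n\le\frac{5d}m\Big(\frac1n+\frac{8d^2}{n^2\epsilon^2}\Big).
\]
In case (a) this equals $45/n^2$, while the minimum in \eqref{eq:claim} is $1/n$. In case (b) it equals $45/n$, while the minimum is $d/n$. \hfill$\square$

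\subsection{Proof of Proposition~\ref{prop:counter}(c)}
Here the minimum in \eqref{eq:claim} is $1$, so we must show that the risk tends to zero. Let $N=m/2\sim d/(8\log^2d)$. Each of the first $N$ machines finds the index $J_i$ of its largest coordinate in absolute value. It reports $l\in[d]$ with probability proportional to $\exp(\epsilon\mathbf 1\{l=J_i\})$. This is $\epsilon$-private, and all $N$ machines report their true indices with probability at least $1-N/d\to1$.

The server selects a most frequently reported index $\hat\jmath$ and queries it on the other $N$ machines. It outputs $\Gamma(Y)\bm e_{\hat\jmath}$, where $Y$ is their average answer. By \eqref{eq:invert}, the risk at $\mu=\tau\bm e_j$ with $|\tau|\le1$ is at most
\[
5\sigma^2/N+\tau^2\,\mathbb P(\hat\jmath\ne j).
\]

Fix $\eta\in(0,1)$ and suppose that $|\tau|\ge\eta$. By symmetry we may take $\tau>0$. Consider the event that $J_i=j$ and $X_{i1j}\ge\sqrt{\log d}$. Under mean zero, symmetry shows that its probability is
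\[
\frac1{2d}\,\mathbb P\Big(\max_l|X_{i1l}|\ge\sqrt{\log d}\Big)\ge\frac1{4d}
\]
for large $d$. On this event the likelihood ratio of $\tau\bm e_j$ to $0$ is at least $e^{\eta\sqrt{\log d}-1/2}$. Under $\tau\bm e_j$, the number of machines with $J_i=j$ is therefore binomial with mean at least $Ne^{\eta\sqrt{\log d}-1/2}/(4d)$, which grows faster than $\log d$. By Chebyshev's inequality, this count exceeds $2\log d$ with probability tending to one, uniformly in $\tau\in[\eta,1]$.

For any other index, the count $K$ is binomial with mean at most $N/(d-1)\le1$. Hence $\mathbb P(K\ge2\log d)\le d^{-2}\,\E e^K\le e^{e-1}d^{-2}$. A union bound now gives $\mathbb P(\hat\jmath\ne j)\to0$ uniformly over $\eta\le|\tau|\le1$. The worst-case risk is thus at most $\eta^2+o(1)$, and $\eta$ was arbitrary. \hfill$\square$

\end{document}
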